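# PRECONDITIONED LINEARIZED BREGMAN ALGORITHMS ON NOISY DATA: SHARP LINEAR RATES FOR EVERY MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known linear rates of the linearized Bregman algorithm (LBreg) can be arbitrarily poor, even after the rows of the matrix are made orthonormal. We prove that noise in the right-hand side removes this defect for every matrix. Suppose that the matrix has $n$ columns and rank $r$, and that the preconditioned data carry Gaussian noise of level $\sigma$. With probability at least $1-\delta$, preconditioned LBreg with parameter $\alpha$ solves the noisy problem to accuracy $\varepsilon$ in $O(\kappa)$ iterations per digit, where $\kappa=1+540\alpha\sqrt{rn}/(\sigma\delta)$. Its restarted version needs $O(\sqrt\kappa)$ iterations per digit. In the worst case over matrices, both bounds are sharp up to the logarithmic factor, and no other fixed preconditioner improves the first. The proof rests on an error bound, optimal up to a constant, for the bounded solutions of any maximal monotone inclusion with a Gaussian right-hand side. It also gives an explicit linear rate for linear, semidefinite and general linearly constrained convex programs with bounded solutions, when only the cost vector and the right-hand side are perturbed.

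**Key words:** *linearized Bregman iteration, precondition, smoothed analysis, error bound, monotone operator, linear convergence*

**Mathematics Subject Classification:** *90C25, 47H05, 65K05, 68Q25*

## 1 Introduction

The linearized Bregman (LBreg) algorithm [17, 24] is a standard method for sparse optimization. Sun, Zhang and Cheng [22] proposed to orthonormalize the rows of the matrix before running it, and they observed large speedups. In this paper we determine how fast the preconditioned algorithms are when the data are noisy.

### 1.1 The LBreg algorithm and its preconditioning

For $A\in\mathbb R^{m\times n}$ and $\alpha>0$, the augmented $\ell_1$ model is

$$\min_x\Big\{\|x\|_1+\frac1{2\alpha}\|x\|^2:\ Ax=b\Big\}. \tag{1.1}$$

Throughout, $\|\cdot\|$ is the Euclidean norm or the spectral norm. LBreg is gradient descent on the dual of (1.1):

$$x^k=\alpha\,\mathrm{shrink}(A^Ty^k),\qquad y^{k+1}=y^k+h(b-Ax^k), \tag{1.2}$$

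where shrink is soft thresholding at level one.

Lai and Yin [13] proved that (1.2) converges linearly, and accelerated versions were analyzed in [11, 25]. The constant in the linear rates is a product of two factors. The first is $\lambda_A$, the smallest positive eigenvalue of $A_S^TA_S$ over all column sets $S$. The second tends to zero with the smallest nonzero entry of the solution.

The main theorem of [22] states that, among all equivalent linear systems, a row-orthonormal one gives the best value of this bound. The best value can still be useless. For example, the row-orthonormal matrix $(\sqrt{1-\eta^2},\ \eta)$ has $\lambda_A=\eta^2$ for small $\eta$. It is therefore natural to ask:

*Does preconditioning yield a linear rate that is independent of the matrix, and is any other preconditioner faster?*

### 1.2 Main results

We answer both questions for noisy data. This is the situation in the inconsistent systems tested in [22], where a small random vector is added to $b$. In our model the matrix and the underlying signal are arbitrary, and only the right-hand side is random.

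**Rates for LBreg.** Let $A$ have rank $r$, and let the preconditioned right-hand side carry Gaussian noise of level $\sigma$. Put

$$\kappa=1+\frac{540\,\alpha\sqrt{rn}}{\sigma\delta}.$$

With probability at least $1-\delta$, preconditioned LBreg gains a digit in $O(\kappa)$ iterations, and its restarted version does so in $O(\sqrt\kappa)$ iterations (Theorem 3.10). No condition number, sparsity assumption or smallest nonzero entry appears. The same theorem covers every Lipschitz convex regularizer, including the nuclear norm.

**Optimality.** For a suitable matrix, LBreg needs $\Omega(\kappa-1)$ iterations with probability more than $\delta$, whichever equivalent system and stable constant step size are fixed in advance. On the same matrix, the accelerated preconditioned algorithms need $\Omega(\sqrt{\kappa-1})$ iterations (Theorem 4.1).

**A general error bound.** Let $T$ be any maximal monotone operator on $\mathbb R^N$, and let $\xi$ carry Gaussian noise of level $\sigma$. With probability at least $1-\delta$, any solution $z^*$ of $\xi\in T(z^*)$ with $\|z^*\|<R$ satisfies

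$$\|z-z^*\|\le\frac{540R\sqrt N}{\sigma\delta}\,\mathrm{dist}(\xi,T(z))\qquad\text{whenever }\|z\|\le R. \tag{1.3}$$

This is Theorem 3.9, and the dependence on all four parameters is optimal. As a consequence, a restarted splitting method solves any linearly constrained convex program with $O(1+R\sqrt n/(\sigma\delta))$ iterations per digit. Here the cost vector and the right-hand side are perturbed, and $R$ bounds a primal-dual solution (Theorem 3.11).

In all these results the algorithm converges to the exact solution of the noisy instance, so the accuracy may be far smaller than $\sigma$. We make no claim for noiseless data, and we count iterations in exact arithmetic.

### 1.3 Earlier work

Our model belongs to the smoothed analysis of Spielman and Teng [20]. For first-order methods, the closest results that we know are the following two.

- Anagnostides and Sandholm [2] proved polynomial linear rates for zero-sum games in which every payoff entry is perturbed.
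- Xiong [23] proved polynomial bounds for restarted PDHG on linear programs with random data.

Both results concern polyhedral problems, and both randomize the matrix, as does the smoothed analysis of condition numbers in [9]. Such perturbations destroy sparsity, convolution structure and orthogonality. Perturbations of the right-hand side were used for the simplex method by Kelner and Spielman [12]. For a fixed matrix, known linear rates of first-order methods depend on quantities such as $\lambda_A$ or the circuit imbalance [7].

A qualitative form of (1.3) is classical. Mignot [16] proved that monotone maps are differentiable almost everywhere, and Rockafellar [19] showed that an error bound makes the proximal point method converge linearly. Generic growth conditions are studied in [8]. These results do not control the constant.

Our proof borrows two ideas. One is the volume argument that bounds the variation of a monotone map [1], which is related to the Aleksandrov–Bakelman–Pucci method for convex functions [5]. The other is the control of difference quotients by maximal functions, as in [10]. The usual covering arguments cost factors exponential in the dimension. We avoid them by comparing values along a Gaussian random line (Lemma 3.7), which gives the sharp factor $\sqrt N$.

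### 1.4 Organization

Section 2 describes the noise model and the algorithms. Section 3 proves the error bound and the convergence rates. Section 4 contains the lower bounds and some applications, and Section 5 concludes. An approximation argument is given in the Appendix.

## 2 The Preconditioned Algorithms

### 2.1 The preconditioned system and the noise

Let $A\ne0$ have rank $r$. Choose $V\in\mathbb R^{r\times n}$ with $VV^T=I$ and with the same row space as $A$. Put $d=VA^+b$, where $A^+$ is the pseudoinverse. Then

$$A^TAx=A^Tb\quad\Longleftrightarrow\quad Vx=d.$$

So the system $Vx=d$ covers both the consistent and the inconsistent case of [22].

**Definition 2.1.** A random vector is *$\sigma$-perturbed* if it is Gaussian, with any mean, and its covariance is at least $\sigma^2I$.

Let $\gamma$ denote a standard Gaussian vector. Two cases are of interest.

**Case 1: noise in the signal.** If $b=A(\bar x+\sigma\gamma)$, then $d=V\bar x+\sigma V\gamma$ is $\sigma$-perturbed.

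**Case 2: noise in the measurements.** If $b=\bar b+\tau\gamma$, then $d$ has covariance $\tau^2V(A^TA)^+V^T$. Hence $d$ is $\sigma$-perturbed with $\sigma=\tau/\|A\|$.

The matrix, the objective function and the parameter $\alpha$ are always fixed independently of the noise.

### 2.2 Algorithms for the augmented model

Let $f:\mathbb R^n\to\mathbb R$ be convex and $G$-Lipschitz. For $f=\|\cdot\|_1$ we have $G=\sqrt n$. We consider

$$\min_x\{F(x):\ Vx=d\},\qquad F(x)=f(x)+\frac1{2\alpha}\|x\|^2, \tag{2.1}$$

and denote the unique solution by $x^*$. The dual objective is

$$g(y)=F^*(V^Ty)-d^Ty,$$

where $F^*$ is the convex conjugate. Put

$$x(y)=\nabla F^*(V^Ty)=\mathrm{prox}_{\alpha f}(\alpha V^Ty).$$

Then $\nabla g(y)=Vx(y)-d$. Both $x(\cdot)$ and $\nabla g$ are $\alpha$-Lipschitz, and $x(y^*)=x^*$ for every minimizer $y^*$ of $g$. For the $\ell_1$ norm, $x(y)=\alpha\,\mathrm{shrink}(V^Ty)$, and we recover the preconditioned iterations of [22].

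> **Algorithm 1** Preconditioned linearized Bregman algorithms
>
> **Initialization:** $y^0=w^0=0$, $t_0=1$. The output at step $k$ is $x^k=x(y^k)$.
>
> **Algorithm 1.1 (P-LBreg):** $y^{k+1}=y^k-\nabla g(y^k)/\alpha$.
>
> **Algorithm 1.2 (PR-LBreg)**, with period $K$:
>
> $y^{k+1}=w^k-\nabla g(w^k)/\alpha$,
>
> $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$,
>
> $w^{k+1}=y^{k+1}+\frac{t_k-1}{t_{k+1}}(y^{k+1}-y^k)$.
>
> Whenever $K$ divides $k+1$, reset $w^{k+1}=y^{k+1}$ and $t_{k+1}=1$.

### 2.3 An algorithm for general convex programs

Now let $f$ be any proper closed convex function, and consider

$$\min_x\{f(x)-c^Tx:\ Vx=d\}. \tag{2.2}$$

Put $\Pi=V^TV$ and $Q=I-\Pi$. A *KKT pair* is a pair $(x^*,v^*)$ with

$$v^*\in\partial f(x^*),\qquad Vx^*=d,\qquad Qv^*=Qc.$$

Let $\xi=V^Td+Qc$. For $z\in\mathbb R^n$ define

$$x_z=\mathrm{prox}_f(z+\xi),\qquad v_z=z+\xi-x_z,\qquad \mathcal J(z)=Qx_z+\Pi v_z. \tag{2.3}$$

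The iteration $z\mapsto\mathcal J(z)$ is Spingarn's method of partial inverses [21], a form of Douglas–Rachford splitting. We accelerate it by a restarted Halpern iteration, as is done for PDHG in [15].

> **Algorithm 2** Restarted Halpern splitting with period $K$
>
> **Initialization:** $z^0=0$.
>
> For $j=0,1,\ldots$, set $w^0=z^j$ and compute
>
> $w^{k+1}=\frac1{k+2}w^0+\frac{k+1}{k+2}\big(2\mathcal J(w^k)-w^k\big)$ for $k=0,\ldots,K-1$.
>
> Then set $z^{j+1}=\mathcal J(w^K)$.

## 3 How Fast?

### 3.1 Preliminaries

A set-valued map $u$ on $\mathbb R^N$ is *monotone* if $\langle z-z',\zeta-\zeta'\rangle\ge0$ whenever $z\in u(\zeta)$ and $z'\in u(\zeta')$. It is *maximal* if it has no proper monotone extension. We write $B_\rho$ for the closed ball of radius $\rho$ about the origin, and $|B_\rho|$ for its volume.

**Definition 3.1.** A point $\xi$ is *$L$-regular* for $u$ if there is $z^*\in u(\xi)$ such that

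$$\|z-z^*\|\le L\|\zeta-\xi\|\qquad\text{for all }\zeta\text{ and all }z\in u(\zeta). \tag{3.1}$$

Otherwise $\xi$ is *$L$-irregular*.

Taking $\zeta=\xi$ shows that $u(\xi)=\{z^*\}$ at a regular point. If $u$ has a closed graph and a bounded range, then the $L$-regular points form a closed set.

We use the following standard results.

**Lemma 3.2** ([3]).

(a) *A monotone map $T$ is maximal if and only if $I+T$ is onto. In that case $(I+T)^{-1}$ is firmly nonexpansive, and $2(I+T)^{-1}-I$ is nonexpansive.*

(b) *Let $T$ be maximal monotone, with a domain that meets the interior of $B_R$. Then the sum of $T$ and the normal cone of $B_R$ is maximal monotone and onto.*

(c) *Let $u$ be maximal monotone and $\eta>0$. The Yosida approximation $u_\eta=(u^{-1}+\eta I)^{-1}$ is defined everywhere, single-valued, monotone and Lipschitz. If $u(\xi)\neq\emptyset$, then $u_\eta(\xi)$ tends to the element of least norm in $u(\xi)$ as $\eta\to0$.*

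**Lemma 3.3** ([18]). *Let $\Phi\ge0$ be integrable on $\mathbb R$, and let $\lambda>0$. The set of $s$ with $\sup_{t>0}t^{-1}\int_s^{s+t}\Phi>\lambda$ has measure at most $\lambda^{-1}\int\Phi$.*

**Lemma 3.4** ([4, 14]). *Let $g$ be convex, with an $\alpha$-Lipschitz gradient and a minimizer $y^*$.*

(a) *If $y^+=y-\nabla g(y)/\alpha$, then $g(y^+)-g(y^*)\le\frac\alpha2\big(\|y-y^*\|^2-\|y^+-y^*\|^2\big)$.*

(b) *One period of Algorithm 1.2, started at $y$, ends at a point $y^+$ with $g(y^+)-g(y^*)\le2\alpha\|y-y^*\|^2/(K+1)^2$.*

(c) *Let $S$ be nonexpansive with a fixed point $z^*$, and let $w^{k+1}=\frac1{k+2}w^0+\frac{k+1}{k+2}Sw^k$. Then $\|w^k-Sw^k\|\le2\|w^0-z^*\|/(k+1)$.*

### 3.2 Technical lemmas and main results

The first two lemmas show that a bounded monotone map has a small Jacobian on average. It is important to control the skew-symmetric part as well as the trace, because the solution map of a linear program has a skew-symmetric Jacobian.

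**Lemma 3.5.** *If $X+X^T$ is positive semidefinite, then*

$$\det(I+X)\ge1+\mathrm{tr}\,X\qquad\text{and}\qquad\det(I+X)\ge\|X\|_F.$$

*Proof.* The eigenvalues $\mu_i$ of $X$ have nonnegative real parts, and the nonreal ones occur in conjugate pairs. Hence

$$\det(I+X)=\prod_i|1+\mu_i|\ge\prod_i(1+\mathrm{Re}\,\mu_i)\ge1+\mathrm{tr}\,X.$$

The matrix $Y=X+X^T+X^TX$ is positive semidefinite. Therefore

$$\det(I+X)^2=\det(I+Y)\ge1+\mathrm{tr}\,Y\ge\|X\|_F^2.\qquad\square$$

**Lemma 3.6.** *Let $u:\mathbb R^N\to B_R$ be smooth and monotone, with Jacobian $H$. For $\rho>0$ put $\rho'=\rho(1+1/N)$. Then*

$$\int_{B_{\rho'}}\big(\mathrm{tr}\,H+\|H\|_F\big)\le\frac{2e^2RN}{\rho}\,|B_\rho|. \tag{3.2}$$

*Proof.* Let $\eta=\rho/(RN)$. By monotonicity, the map $I+\eta u$ is injective and $H+H^T$ is positive semidefinite. The map sends $B_{\rho'}$ into the ball of radius $\rho(1+2/N)$. A change of variables gives

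$$\int_{B_{\rho'}}\det(I+\eta H)\le(1+2/N)^N|B_\rho|\le e^2|B_\rho|.$$

By Lemma 3.5, $\mathrm{tr}\,H+\|H\|_F\le2\det(I+\eta H)/\eta$. This proves (3.2). $\square$

The next lemma is the main step. It turns the average bound (3.2) into a bound that holds against all points $\zeta$ at once, with no further loss in the dimension.

**Lemma 3.7.** *Let $u:\mathbb R^N\to B_R$ be smooth and monotone. If $\xi$ is uniformly distributed on a ball of radius $\rho$, then*

$$\mathbb P(\xi\text{ is }L\text{-irregular})\le\frac{540RN}{\rho L}. \tag{3.3}$$

*Proof.* After a translation we may assume that the ball is $B_\rho$. We may also assume that $L\ge40RN/\rho$, since otherwise (3.3) is trivial.

*Step 1: a maximal function along random lines.* For $\gamma\in\mathbb R^N$ define

$$\Phi_\gamma(\zeta)=\big(\langle H(\zeta)\gamma,\gamma\rangle+\|H(\zeta)\gamma\|\big)\mathbf 1_{B_{\rho'}}(\zeta),$$

$$M(\xi,\gamma)=\sup_{t>0}\frac1t\int_0^t\Phi_\gamma(\xi+s\gamma)\,ds.$$

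The function $\Phi_\gamma$ is nonnegative, by monotonicity. Apply Lemma 3.3 on each line parallel to $\gamma$, and use Fubini's theorem. The set $\{\xi:M(\xi,\gamma)>\lambda\}$ then has volume at most $\lambda^{-1}\int\Phi_\gamma$.

Now let $\gamma$ be standard Gaussian and independent of $\xi$. We have $\mathbb E\langle H\gamma,\gamma\rangle=\mathrm{tr}\,H$ and $\mathbb E\|H\gamma\|\le\|H\|_F$. Lemma 3.6 therefore gives

$$\mathbb P_{\xi,\gamma}\big(M(\xi,\gamma)>L/4\big)\le\frac{8e^2RN}{\rho L}. \tag{3.4}$$

*Step 2: a random line detects an irregular point.* Fix an $L$-irregular point $\xi\in B_\rho$. There is $a\ne0$ such that

$$p:=u(\xi+a)-u(\xi)\quad\text{satisfies}\quad\|p\|>L\|a\|.$$

Put $t=2\|a\|$. Since $\|p\|\le2R$, we have $t<4R/L\le\rho/(10N)$. Consider the two events

$$E_1=\{\langle p,\gamma\rangle\ge\|p\|\},\qquad E_2=\{\xi+t\gamma\in B_{\rho'}\}.$$

The first has probability greater than $0.158$. If the second fails, then

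$$2t\langle\xi,\gamma\rangle_++t^2\|\gamma\|^2>\rho'^2-\rho^2\ge2\rho^2/N.$$

The left side has expectation at most $0.8t\rho+t^2N\le0.09\rho^2/N$. By Markov's inequality, $E_2$ fails with probability at most $0.045$. Hence $\mathbb P(E_1\cap E_2)\ge0.11$.

Suppose that both events occur, and put

$$q=u(\xi+t\gamma)-u(\xi)=\int_0^tH(\xi+s\gamma)\gamma\,ds.$$

The segment from $\xi$ to $\xi+t\gamma$ lies in $B_{\rho'}$, so

$$\langle q,\gamma\rangle+\|q\|\le tM(\xi,\gamma).$$

Monotonicity at the points $\xi+t\gamma$ and $\xi+a$ gives $\langle q-p,\,t\gamma-a\rangle\ge0$. Thus

$$\langle p,\,t\gamma-a\rangle\le t\langle q,\gamma\rangle+\|a\|\,\|q\|\le t^2M(\xi,\gamma).$$

On the other hand, $E_1$ gives

$$\langle p,\,t\gamma-a\rangle\ge(t-\|a\|)\|p\|>L\|a\|^2=Lt^2/4.$$

Hence $M(\xi,\gamma)>L/4$.

*Step 3: conclusion.* By Step 2, the left side of (3.4) is at least $0.11\,\mathbb P(\xi\text{ is }L\text{-irregular})$. Since $8e^2/0.11<540$, we obtain (3.3). $\square$

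**Lemma 3.8.** *Let $u$ be maximal monotone on $\mathbb R^N$, with nonempty values contained in $B_R$. If $\xi$ is $\sigma$-perturbed, then*

$$\mathbb P(\xi\text{ is }L\text{-irregular})\le\frac{540R\sqrt N}{\sigma L}. \tag{3.5}$$

*Proof.* We can write $\xi=\xi_0+\sigma\gamma$, where $\gamma$ is standard Gaussian and independent of $\xi_0$. We condition on $\xi_0$.

Regard $\gamma$ as the first $N$ coordinates of a standard Gaussian vector in $\mathbb R^{N+2}$, and let $\chi$ be the length of that vector. The first $N$ coordinates of a uniform point on the unit sphere of $\mathbb R^{N+2}$ are uniform in the unit ball of $\mathbb R^N$. So, given $\chi$, the vector $\xi$ is uniform on a ball of radius $\sigma\chi$. Moreover,

$$\mathbb E\chi^{-1}\le(\mathbb E\chi^{-2})^{1/2}=N^{-1/2}.$$

For smooth $u$, averaging (3.3) over $\chi$ gives (3.5). The general case follows by the approximation in the Appendix. $\square$

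We can now state the main results.

**Theorem 3.9.** *Let $T$ be maximal monotone on $\mathbb R^N$, and let $\xi$ be $\sigma$-perturbed. Fix $R>0$ and $\delta\in(0,1)$, and put*

$$L=\frac{540R\sqrt N}{\sigma\delta}.$$

*With probability at least $1-\delta$, every $z^*$ with $\xi\in T(z^*)$ and $\|z^*\|<R$ satisfies*

$$\|z-z^*\|\le L\|\zeta-\xi\|\qquad\text{whenever }\|z\|\le R\text{ and }\zeta\in T(z). \tag{3.6}$$

*Proof.* If the domain of $T$ misses the interior of $B_R$, there is nothing to prove. Otherwise, let $u$ be the inverse of the sum of $T$ and the normal cone of $B_R$. By Lemma 3.2(b), $u$ is maximal monotone and has nonempty values in $B_R$. Also, $z\in u(\zeta)$ whenever $\|z\|\le R$ and $\zeta\in T(z)$.

By Lemma 3.8, $\xi$ is $L$-regular for $u$ with probability at least $1-\delta$. In that case any $z^*$ as in the statement is the unique element of $u(\xi)$, and (3.1) gives (3.6). $\square$

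For the augmented model no bound on the solution is needed. The reason is that orthonormal rows split the optimal value into a quadratic part and a Lipschitz part.

**Theorem 3.10.** *Let $f$ be convex and $G$-Lipschitz. Let $V\in\mathbb R^{r\times n}$ have orthonormal rows, and let $d$ be $\sigma$-perturbed. For $\delta\in(0,1)$ put*

$$\kappa=1+\frac{540\,\alpha G\sqrt r}{\sigma\delta},\qquad D=\alpha G+\|d\|.$$

*With probability at least $1-\delta$, all of the following hold.*

(a) *The dual objective has a unique minimizer $y^*$, and*

$$g(y)-g(y^*)\ge\frac{\alpha}{2\kappa}\|y-y^*\|^2\qquad\text{for all }y\in\mathbb R^r. \tag{3.7}$$

(b) *P-LBreg satisfies $\|x^k-x^*\|\le D(1+1/\kappa)^{-k/2}$ for all $k$. In particular, $4\kappa\ln(D/\varepsilon)$ iterations give accuracy $\varepsilon$.*

(c) *PR-LBreg with $K=\lceil4\sqrt\kappa\rceil$ satisfies $\|x^{jK}-x^*\|\le2^{-j}D$ for all $j$.*

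*Proof.* Let $\phi(s)=\min\{F(x):Vx=s\}$ for $s\in\mathbb R^r$. Then $g(y)=\phi^*(y)-d^Ty$. Every solution of $Vx=s$ has the form $V^Ts+w$ with $w\in\ker V$, and its squared norm is $\|s\|^2+\|w\|^2$. Therefore

$$\phi(s)=\frac{\|s\|^2}{2\alpha}+\psi(s),\qquad\psi(s)=\min_{w\in\ker V}\Big\{f(V^Ts+w)+\frac{\|w\|^2}{2\alpha}\Big\}.$$

The function $\psi$ is convex, being a partial minimum of a jointly convex function. It is $G$-Lipschitz because $V^T$ is an isometry.

Apply Lemma 3.8 to $u=\partial\psi$, with $R=G$ and $L=(\kappa-1)/\alpha$. With probability at least $1-\delta$, the point $d$ is $L$-regular. Assume this from now on, and write $\partial\psi(d)=\{p\}$. Integrating (3.1) along the segment from $d$ to $d+a$ gives

$$\psi(d+a)\le\psi(d)+\langle p,a\rangle+\frac L2\|a\|^2\qquad\text{for all }a.$$

Put $y^*=p+d/\alpha$. Then $y^*\in\partial\phi(d)$, so $g(y^*)=-\phi(d)$. Also $\alpha\|y^*\|\le D$, and

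$$\phi(d+a)\le\phi(d)+\langle y^*,a\rangle+\frac{\kappa}{2\alpha}\|a\|^2.$$

Consequently,

$$\begin{aligned}
g(y)&=\sup_a\{\langle y,a\rangle-\phi(d+a)\}\\
&\ge-\phi(d)+\sup_a\Big\{\langle y-y^*,a\rangle-\frac\kappa{2\alpha}\|a\|^2\Big\}\\
&=g(y^*)+\frac\alpha{2\kappa}\|y-y^*\|^2.
\end{aligned}$$

This proves (a).

Combining (3.7) with Lemma 3.4(a) gives

$$(1+1/\kappa)\|y^{k+1}-y^*\|^2\le\|y^k-y^*\|^2$$

for P-LBreg. Combining (3.7) with Lemma 3.4(b) shows that one period of PR-LBreg multiplies $\|y-y^*\|^2$ by at most $4\kappa/(K+1)^2\le1/4$.

Finally, $\|x(y)-x^*\|\le\alpha\|y-y^*\|$ and $\alpha\|y^0-y^*\|\le D$. Parts (b) and (c) follow, using $\ln(1+1/\kappa)\ge1/(2\kappa)$ in (b). $\square$

P-LBreg uses neither $\sigma$ nor $\delta$, so part (b) is a tail bound for one fixed algorithm. Part (c) supplies an explicit restart period, whereas the period in [22, 25] depends on the unknown restricted strong convexity constant.

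Exact orthonormality is not essential. If $B=CV$ with $C$ invertible, then the dual objective for $Bx=Cd$ is $g(C^Ty)$. Its ratio of smoothness to quadratic growth is at most $\kappa\|C\|^2\|C^{-1}\|^2$.

**Theorem 3.11.** *In (2.2), let $f$ be proper, closed and convex, and let $V$ have orthonormal rows. Let $c$ and $d$ be independent and $\sigma$-perturbed. Fix $R>0$ and $\delta\in(0,1)$, and put*

$$L=\frac{1080R\sqrt n}{\sigma\delta},\qquad K=\lceil2L\rceil.$$

*With probability at least $1-\delta$, the following implication holds. If (2.2) has a KKT pair with $\|x^*\|^2+\|v^*\|^2\le R^2$, then Algorithm 2 satisfies*

$$\big(\|x_{z^j}-x^*\|^2+\|v_{z^j}-v^*\|^2\big)^{1/2}\le2^{-j}R\qquad\text{for all }j. \tag{3.8}$$

*Under the same condition, each step of the plain iteration $z\mapsto\mathcal J(z)$ from $z=0$ reduces the distance to its fixed point by a factor of at least $(1+L^{-2})^{1/2}$.*

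*Proof.* Let $T$ be the partial inverse of $\partial f$, whose graph is

$$\{(Qx+\Pi v,\ \Pi x+Qv):\ v\in\partial f(x)\}.$$

For two pairs in the graph of $\partial f$, with differences $\Delta x$ and $\Delta v$, we have

$$\langle Q\Delta x+\Pi\Delta v,\ \Pi\Delta x+Q\Delta v\rangle=\langle\Delta x,\Delta v\rangle\ge0.$$

So $T$ is monotone. By (2.3),

$$\xi+z-\mathcal J(z)\in T(\mathcal J(z))\qquad\text{for every }z. \tag{3.9}$$

Thus $I+T$ is onto, $T$ is maximal, and $\mathcal J$ is the resolvent of $T-\xi$. The operator $T$ does not depend on $c$ or $d$. The vector $\xi=V^Td+Qc$ has covariance at least $\sigma^2(\Pi+Q)=\sigma^2I$. We apply Theorem 3.9 with radius $2R$, and assume that its conclusion holds.

Given a KKT pair as in the statement, put $z^*=Qx^*+\Pi v^*$. Then

$$\xi\in T(z^*),\qquad\|z^*\|\le R,\qquad x^*+v^*=z^*+\xi.$$

Both $\mathcal J$ and $S=2\mathcal J-I$ are nonexpansive and fix $z^*$. Hence all points generated from the origin stay within distance $\|z^*\|$ of $z^*$, and so they lie in $B_{2R}$. For any such point $z$, (3.6) and (3.9) give

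$$\|\mathcal J(z)-z^*\|\le L\|z-\mathcal J(z)\|. \tag{3.10}$$

By (3.10) and Lemma 3.4(c),

$$\|z^{j+1}-z^*\|\le\frac L2\|w^K-Sw^K\|\le\frac{L}{K+1}\|z^j-z^*\|\le\frac12\|z^j-z^*\|.$$

Moreover, $(x_z-x^*)+(v_z-v^*)=z-z^*$, and the two summands have a nonnegative inner product. Therefore

$$\|x_z-x^*\|^2+\|v_z-v^*\|^2\le\|z-z^*\|^2,$$

which proves (3.8).

For the plain iteration, firm nonexpansiveness gives

$$\|\mathcal J(z)-z^*\|^2+\|z-\mathcal J(z)\|^2\le\|z-z^*\|^2.$$

Together with (3.10), this proves the last assertion. $\square$

## 4 Sharpness and Applications

We use one elementary estimate. If $\gamma$ is standard Gaussian in $\mathbb R^N$ and $0\le\theta\le1$, then

$$0.49\,\theta\le\mathbb P\big(\min_i|\gamma_i|\le\theta/N\big)\le0.8\,\theta. \tag{4.1}$$

The upper bound is a union bound. For the lower bound, concavity gives $\mathbb P(|\gamma_1|\le t)\ge0.68t$ for $t\le1$. The probability in (4.1) is therefore at least $1-e^{-0.68\theta}\ge0.49\theta$.

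### 4.1 Comparison with other preconditioners

Let $n=r\ell$. Split the coordinates into $r$ blocks of size $\ell$, and let row $i$ of $V$ equal $\ell^{-1/2}$ on block $i$ and zero elsewhere. Take $f=\|\cdot\|_1$ and $d=\sigma\gamma$.

**Theorem 4.1.** *For this instance, let $0<\delta\le1/5$ and put*

$$k_0=\frac{\alpha\sqrt{rn}}{10\,\sigma\delta}.$$

*Then $\mathbb P\big(\|x^k-x^*\|\ge\sigma\delta/(2r)\big)>\delta$ in each of the following cases.*

(a) *The iterates come from LBreg, started at zero, on any equivalent system $CVx=Cd$ with any step $0<h\le2/(\alpha\|CV\|^2)$. Here $C$ has full column rank, $C$ and $h$ are fixed independently of $d$, and $k\le k_0$.*

(b) *The iterates come from PR-LBreg with any period, or with no restarts, and $k\le\sqrt{k_0}$.*

*Proof.* By symmetry and uniqueness, $x^*=V^Td$. Block $i$ of $x(y)$ is constant. It is zero if $|y_i|\le\sqrt\ell$, and otherwise it has the sign of $y_i$. So $\|x(y)-x^*\|\ge|d_i|$ unless $y_i\,\mathrm{sign}(d_i)>\sqrt\ell$.

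Let $i$ be the index that minimizes $|d_i|$, which is almost surely unique. Consider the event

$$E=\{\sigma\delta/(2r)\le|d_i|\le5\sigma\delta/r\}.$$

By (4.1), $\mathbb P(E)\ge2.45\delta-0.4\delta>2\delta$.

(a) Multiply the dual variable of the equivalent system by $C^T$. The iteration becomes

$$y^{k+1}=y^k+W\big(d-Vx(y^k)\big),\qquad x^k=x(y^k),$$

where $W=hC^TC$ satisfies $0\prec W\preceq(2/\alpha)I$. Write $\|y\|_{W}^2=y^TWy$, and similarly for $W^{-1}$.

The map $y\mapsto Vx(y)$ is the $\alpha$-Lipschitz gradient of a convex function. Hence its increments $\Delta$ satisfy $\langle\Delta,\Delta y\rangle\ge\|\Delta\|^2/\alpha$. It follows that

$$\|\Delta y-W\Delta\|_{W^{-1}}^2=\|\Delta y\|_{W^{-1}}^2-2\langle\Delta,\Delta y\rangle+\|\Delta\|_W^2\le\|\Delta y\|_{W^{-1}}^2.$$

Let $\tilde d$ be $d$ with the sign of $d_i$ reversed, and let $\tilde y^k$ be the corresponding iterates. By induction, $\|y^k-\tilde y^k\|_{W^{-1}}\le k\|d-\tilde d\|_W$. On $E$ this gives

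$$\|y^k-\tilde y^k\|\le\frac{2k}\alpha\|d-\tilde d\|=\frac{4k|d_i|}\alpha\le2\sqrt\ell.$$

So the inequalities $y_i^k\,\mathrm{sign}(d_i)>\sqrt\ell$ and $\tilde y_i^k\,\mathrm{sign}(\tilde d_i)>\sqrt\ell$ cannot both hold. At least one of the two runs therefore has error at least $|d_i|$. The map $d\mapsto\tilde d$ is an involution that preserves the distribution and the event $E$. Hence the error is at least $\sigma\delta/(2r)$ with probability at least $\mathbb P(E)/2>\delta$.

(b) All momentum coefficients lie in $[0,1]$. As long as $|w_i^j|\le\sqrt\ell$, the $i$-th component of $\nabla g(w^j)$ is $-d_i$. During this time $|y_i^{j+1}-y_i^j|\le(j+1)|d_i|/\alpha$, and hence

$$\max\{|y_i^j|,|w_i^j|\}\le\frac{j(j+3)}{2}\cdot\frac{|d_i|}\alpha\le\frac{2j^2|d_i|}\alpha.$$

On $E$, the right side is at most $\sqrt\ell$ for $j\le\sqrt{k_0}$. By induction, block $i$ of $x^k$ is zero, so the error is at least $|d_i|$. $\square$

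Since $k_0=(\kappa-1)/5400$, the iteration counts in Theorem 3.10 are sharp up to a constant and the logarithm, in the worst case over matrices. Part (a) gives a form of the optimality statement of [22] for actual iteration counts on noisy data.

Preconditioning cannot be omitted. Take $A=\mathrm{diag}(1,\eta)$ with $0<\eta<1$, $b=Ax$ and $h=1/\alpha$ in (1.2). The second coordinate of $x^k$ stays zero for all $k\le\alpha/(\eta^2|x_2|)$. Thus, with noise in the signal, the iteration count of plain LBreg is unbounded as $\eta\to0$.

### 4.2 Sharpness of the error bound

Let $u$ be the subdifferential of $RN^{-1/2}\|\cdot\|_1$, and let $\xi=\sigma\gamma$. The values of $u$ lie in $B_R$. Moving $\xi_i$ to zero allows the value of $u$ to change by $2R/\sqrt N$. So $\xi$ is $L$-irregular whenever $\min_i|\xi_i|<2R/(L\sqrt N)$. By (4.1),

$$\mathbb P(\xi\text{ is }L\text{-irregular})\ge0.49\min\Big\{1,\frac{2R\sqrt N}{\sigma L}\Big\}.$$

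Hence Lemma 3.8 is optimal up to an absolute constant. Taking $T=u^{-1}$ and radius $2R$ shows the same for Theorem 3.9.

### 4.3 Applications

**Deblurring.** In the frame-based model used in [22], $A$ is the product of a blurring matrix $B$ and a tight frame matrix with orthonormal rows. Measurement noise of level $\tau$ gives $\sigma=\tau/\|B\|$. The small singular values of $B$ enter Theorem 3.10 only through $\|d\|$, inside the logarithm. This concerns the speed of optimization, not the quality of the restored image.

**Matrix completion.** The nuclear norm on $n_1\times n_2$ matrices is Lipschitz with $G=\sqrt{\min\{n_1,n_2\}}$. Sampling $r$ distinct entries is already a row-orthonormal map, and Algorithm 1.1 is then singular value thresholding [6]. With noisy entries, Theorem 3.10 gives a global linear rate for every sampling pattern, without incoherence or strict complementarity assumptions.

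**Linear and semidefinite programs.** Let $f$ be the indicator function of a closed convex cone. Then (2.2) is a conic program, and $-v^*$ is its dual slack. Theorem 3.11 applies to every constraint matrix and leaves that matrix unperturbed. The only quantity of the instance that enters the rate, besides $n$, is the bound $R$ on the solution.

**Matrix games.** Theorem 3.9 also covers the entrywise perturbations of [2]. Let an $n\times n$ payoff matrix be perturbed by independent Gaussian entries of variance $\sigma^2$. The perturbation can be written as

$$Z+\frac{\sigma}{\sqrt{2n}}(\gamma\mathbf 1^T+\mathbf 1\gamma'^T),$$

where $Z$, $\gamma$ and $\gamma'$ are independent, and $\gamma,\gamma'$ are standard Gaussian. This is possible because the second term has covariance at most $\sigma^2I$. On the product of two simplices, the second term only adds a linear function for each player.

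Condition on $Z$, and apply Theorem 3.9 with $N=2n$, $R=2$ and noise level $\sigma/\sqrt{2n}$. With probability at least $1-\delta$, the distance from any pair of strategies to the equilibrium is at most $2160\,n/(\sigma\delta)$ times the residual of its optimality inclusion.

## 5 Conclusion

For data with Gaussian noise, orthonormalizing the rows gives LBreg a linear rate that depends on the matrix only through its dimensions. In the worst case over matrices, no other fixed preconditioner improves the resulting iteration count by more than a logarithmic factor. The cause is a general property of monotone maps: at a randomly perturbed point, a bounded monotone map satisfies a global error bound with constant of order $R\sqrt N/(\sigma\delta)$. The same property gives explicit linear rates for perturbed convex programs with bounded solutions. The rates deteriorate polynomially as the noise tends to zero, and Theorem 4.1 shows that this is unavoidable for the LBreg algorithms considered here.

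## Appendix

*Completion of the proof of Lemma 3.8.* Let $u$ be maximal monotone, with nonempty values in $B_R$. Its Yosida approximation $u_\eta$ takes values in the range of $u$, and

$$u_\eta(\zeta+\eta z)=z\qquad\text{whenever }z\in u(\zeta). \tag{5.1}$$

Convolve $u_\eta$ with a smooth probability density of small support. Since $u_\eta$ is Lipschitz, we can obtain a smooth map $\tilde u_\eta$ with

$$\sup_\zeta\|\tilde u_\eta(\zeta)-u_\eta(\zeta)\|\le\eta.$$

Convolution preserves monotonicity and the bound $R$. So (3.5) holds for $\tilde u_\eta$.

Let $\xi$ be $L$-irregular for $u$, and let $z^\circ$ be the element of least norm in $u(\xi)$. There are $\zeta$ and $z\in u(\zeta)$ with

$$\|z-z^\circ\|>L\|\zeta-\xi\|.$$

As $\eta\to0$, (5.1) and Lemma 3.2(c) give

$$\|\tilde u_\eta(\zeta+\eta z)-\tilde u_\eta(\xi)\|\to\|z-z^\circ\|,\qquad\|\zeta+\eta z-\xi\|\to\|\zeta-\xi\|.$$

Thus $\xi$ is $L$-irregular for $\tilde u_\eta$ for all sufficiently small $\eta$. By Fatou's lemma, along any sequence $\eta\to0$,

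$$\mathbb P(\xi\text{ is }L\text{-irregular for }u)\le\liminf\mathbb P(\xi\text{ is }L\text{-irregular for }\tilde u_\eta)\le\frac{540R\sqrt N}{\sigma L}.\qquad\square$$
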